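# Sharp Spectral Guarantees for Policy Optimization in Average MDPs with Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust region methods for constrained MDPs rely on bounds for the reward lost, and the constraints violated, in one update. For the average criterion, Agnihotri, Jain and Luo stated bounds of order $\sqrt\delta$ in the KL radius $\delta$ for their algorithm ACPO, with a spectral constant multiplying a supremum of the advantage function. We determine the optimal spectral guarantee. Let $\tau$ bound the $L^2$ relaxation times of the old and new policies. For bounded rewards and costs, the worst-case violation and degradation of an ACPO step from a feasible policy are $\Theta(\tau\delta\log(e/\tau\delta))$. This holds on general state spaces, without reversibility, a finite mixing time, or a bounded bias function. When only $p$-th moments are controlled, ACPO can be off by order $\sqrt\delta$, but using square roots of the importance ratios gives the optimal error $p(\tau\delta)^{1-1/p}$. We also show that the eigenvalue constant in the original theorem is not valid in general.

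## 1 Introduction

Many control problems impose limits on long-run averages, such as mean queue length or mean power. They are modelled by constrained Markov decision processes (CMDPs) with the average criterion. Their state spaces are often large or continuous, and their costs are often unbounded. A useful safety guarantee should therefore not depend on the number of states or on the worst state.

The Average-Constrained Policy Optimization (ACPO) algorithm of Agnihotri et al. (2024) maximizes a surrogate reward, subject to surrogate cost constraints and an average KL constraint of radius $\delta$. Their main result, Theorem 3.6, bounds the degradation and the violation after a step from a feasible policy by $\sqrt{2\delta}\,\sigma\epsilon$. Here $\sigma^{-2}$ is the eigenvalue gap of the new policy's chain, and $\epsilon$ is the largest absolute expected advantage over all states.

A spectral constant is attractive because it can stay bounded while mixing and hitting times diverge. But $\epsilon$ is not controlled by the spectrum, and $\sqrt\delta$ is also the order of the progress made in one step. In this paper we find exactly what a spectral hypothesis guarantees on its own.

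**Main Contributions and Novelty.**

*Guarantees:* For bounded payoffs, the error of an ACPO step is $O(\tau\delta\log(e/\tau\delta))$ (Theorem 3.6 below). Here $\tau$ is the relaxation time of Chatterjee (2023), which for a reversible chain is $\max(1,\sigma^2)$. The bound is attained up to an absolute constant, logarithm included (Theorem 4.1).

*Algorithmic:* Under a moment condition alone, the ACPO surrogate is unreliable (Proposition 4.2). A square-root surrogate has error $O(p(\tau\delta)^{1-1/p})$ for payoffs with a $p$-th moment. No surrogate built from the current policy's chain and advantage function does better.

*Technical:* We bound the squared Hellinger distance between the two stationary distributions by $O(\tau\delta)$. We then expand the likelihood ratio of a trajectory lasting a few relaxation times. On that time scale the bias function can be truncated without losing any power of $\tau$.

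*Significance:* The results cover models such as linear systems with Gaussian policies and quadratic costs, where bounds based on suprema are typically infinite. They also correct the original theorem, to which Proposition 4.3 gives a counterexample. The improvements are in order of magnitude. Our absolute constants are large, and we have not optimized them.

**Related Work.** For discounted problems, Schulman et al. (2015) bound the surrogate error by the largest statewise KL divergence times the largest advantage. Achiam et al. (2017) obtain order $\sqrt\delta$ under an average KL constraint. Zhang and Ross (2021) treat the average criterion using Kemeny's constant, and Dai and Gluzman (2021) replace it by the optimal $\ell_1$ condition number. Theirs is the strongest published bound of this type that we know, and we compare with it in Remark 3.7. Gluzman (2022) and Gupta and Mahajan (2026) allow unbounded costs through operator bounds on function spaces, rather than through stationary moments. The square-root surrogate is due to Trivedi et al. (2026), who derive it by a Taylor expansion and test it on unconstrained discounted problems.

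In the perturbation theory of Markov chains, Negrea and Rosenthal (2017) combine a spectral gap with closeness of the kernels in operator norm. An average KL constraint does not give such closeness. Lin et al. (2023, 2026) use Hellinger distance to obtain square-root dependence on the convergence rate for samplers on graphical models. The classical tools that we borrow are credited where they appear.

## 2 Preliminaries

The state space $S$ and action space $A$ are standard Borel. A *payoff* $c(s,a,s')$ is either the reward $r$ or one of the costs $C_i$. We write $\nu g=\int g\,d\nu$ and $\operatorname{sp}(g)=\sup g-\inf g$. The notation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$.

The Hellinger distance is given by $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$, and satisfies $H^2\le D_{\rm KL}$.

### 2.1 Average criterion

A stationary policy $\pi$ induces a state kernel $P_\pi$. We assume that the policies under consideration have stationary distributions $d_\pi$, and that these have the same null sets. This holds for irreducible positive recurrent chains, and for stable chains with positive transition densities.

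Let $\mu_\pi$ be the stationary law of $(s,a,s')$. Payoffs are assumed square integrable under each $\mu_\pi$. Put $J_c(\pi)=\mu_\pi c$ and $J=J_r$.

The *relaxation time* $\tau_\pi$ is the least $\tau\ge1$ such that
$$\|u\|_{L^2(d_\pi)}\le\tau\,\|(I-P_\pi)u\|_{L^2(d_\pi)}\qquad\text{whenever }u\in L^2(d_\pi),\ d_\pi u=0 .$$
Apart from the convention $\tau\geq1$, this is the inverse singular value gap of Chatterjee (2023). He shows that for finite chains it is at most a constant times the mixing time.

If $\tau_\pi<\infty$, the Poisson equation for $c$ has a unique mean-zero solution $\bar V_c^\pi\in L^2(d_\pi)$, the bias function (see Appendix A.1). The advantage function is
$$\bar A^\pi_c(s,a)=\mathbb E\big[c(s,a,s')+\bar V_c^\pi(s')\mid s,a\big]-J_c(\pi)-\bar V_c^\pi(s).$$

### 2.2 Constrained MDPs

A policy is *feasible* if $J_{C_i}(\pi)\le l_i$ for all $i$. Let $\bar D_{\rm KL}(\pi'\|\pi)=\mathbb E_{s\sim d_\pi}D_{\rm KL}(\pi'\|\pi)[s]$. When this is finite, the importance ratio $\rho(s,a)=\pi'(da|s)/\pi(da|s)$ exists. The usual surrogate and the square-root surrogate at $\pi$ are
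$$L_c(\pi')=\mu_\pi\big[(\rho-1)\bar A_c^\pi\big],\qquad L^H_c(\pi')=\mu_\pi\big[2(\sqrt\rho-1)\bar A_c^\pi\big].$$

Given any policy class $\Pi_\Theta$ and $\pi_k\in\Pi_\Theta$, ACPO forms the surrogates at $\pi_k$ and solves
$$\max_{\pi'\in\Pi_\Theta}L_r(\pi')\quad\text{s.t.}\quad J_{C_i}(\pi_k)+L_{C_i}(\pi')\le l_i\ \ \forall i,\qquad \bar D_{\rm KL}(\pi'\|\pi_k)\le\delta. \tag{1}$$
We write *H-ACPO* for the same update with $L^H$ in place of $L$.

### 2.3 Policy improvement for finite MDPs

For a finite MDP, put $\bar a_c(s)=\mathbb E_{a\sim\pi'}\bar A_c^\pi(s,a)$ and $\epsilon_c=\max_s|\bar a_c(s)|$. The performance difference identity (Zhang and Ross, 2021) and the definition of $L_c$ give
$$J_c(\pi')-J_c(\pi)=d_{\pi'}\bar a_c,\qquad L_c(\pi')=d_\pi\bar a_c. \tag{2}$$

Let $D_\pi$ be the group inverse of $I-P_\pi$, and let $\chi_\pi=\max\{\operatorname{sp}(D_\pi g):\operatorname{sp}(g)\le1\}$ be its ergodicity coefficient. This is at most Kemeny's constant. If $\bar D_{\rm KL}(\pi'\|\pi)\le\delta$, then Corollary 1 of Dai and Gluzman (2021) and Pinsker's inequality give
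$$|J_c(\pi')-J_c(\pi)-L_c(\pi')|\le\sqrt{2\delta}\,\chi_{\pi'}\,\epsilon_c. \tag{3}$$

Up to a constant, the relaxation time is the smaller parameter.

**Lemma 2.1.** *For an irreducible finite chain with at least two states, $\tau_\pi\le16\chi_\pi$.*

All proofs are in the Appendix.

## 3 Spectral Guarantees for ACPO

### 3.1 Policy improvement for the average-CMDP

Fix $\tau\ge1$ and $\delta>0$ with $x:=\tau\delta\le1$, and let $n=\lceil8\tau\rceil$. Throughout this subsection, $\pi$ and $\pi'$ satisfy one of the following conditions:

* **(A)** $\bar D_{\rm KL}(\pi'\|\pi)\le\delta$ and $\max(\tau_\pi,\tau_{\pi'})\le\tau$.
* **(B)** $D_{\rm KL}(\pi'\|\pi)[s]\le\delta$ for every $s$, and $\tau_\pi\le\tau$.

For $2\le p<\infty$, define
$$M_p(c)=\max_{\mu\in\{\mu_\pi,\mu_{\pi'}\}}\|c-J_c(\pi)\|_{L^p(\mu)}\ \le\ \operatorname{sp}(c).$$

A relaxation time gives no pointwise control of the bias function. It does control its moments.

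**Lemma 3.1.** *For $p\geq2$,*
$$\|\bar V_c^\pi\|_{L^p(d_\pi)}\le pn\,M_p(c),\qquad\|\bar A_c^\pi\|_{L^p(\mu_\pi)}\le6p\,n^{1-1/p}M_p(c).$$

Next we compare the policies over $n$ steps. Let $\mathbb P$ and $\mathbb P'$ be the laws of $(s_0,a_0,\dots,s_n)$ under $\pi$ and $\pi'$, both started from $s_0\sim d_\pi$. Expectation under $\mathbb P$ is written $\mathbb E$. Put
$$Z=\frac{d\mathbb P'}{d\mathbb P},\qquad\eta_t=\sqrt{\rho(s_{t-1},a_{t-1})}-1,\qquad\Sigma=2\sum_{t=1}^n\big(\eta_t-\mathbb E[\eta_t\mid s_{t-1}]\big).$$

**Lemma 3.2.** *We have $H^2(\mathbb P,\mathbb P')\le12n\delta$, $\ \mathbb E\Sigma^2\le4n\delta$, and $\ \mathbb E|Z-1-\Sigma|\le50n\delta$.*

The first inequality is known, with a better constant (Jayram, 2009; Foster et al., 2024). The third is a non-asymptotic form of Le Cam's square-root expansion of a likelihood ratio. Our proof uses a stopping argument of the kind used for Hellinger processes (Jacod and Shiryaev, 2003).

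We now pass from trajectories to stationary distributions. A coupling argument does not suffice, because the chain of $\pi'$ may take much longer than $\tau$ steps to forget its starting state.

**Lemma 3.3.** *We have $H^2(d_\pi,d_{\pi'})\lesssim x$.*

The three lemmas yield our central estimate.

**Proposition 3.4.** *For every payoff $c$ and every $2\le p<\infty$,*
$$|J_c(\pi')-J_c(\pi)-L_c^H(\pi')|\lesssim p\,x^{1-1/p}M_p(c).$$

For bounded payoffs, the KL constraint keeps the two surrogates close to each other.

**Corollary 3.5.** *For every bounded payoff $c$,*
$$|J_c(\pi')-J_c(\pi)-L_c(\pi')|\lesssim\operatorname{sp}(c)\,x\log(e/x).$$
*In a finite MDP, the left side is also $\lesssim\epsilon_c\sqrt x$.*

### 3.2 Trust region based approach

We apply these bounds with $\pi=\pi_k$ and $\pi'=\pi_{k+1}$.

**Theorem 3.6.** *Let $\pi_{k+1}$ be an optimal solution of the ACPO or H-ACPO update at $\pi_k$. Suppose that $\max(\tau_{\pi_k},\tau_{\pi_{k+1}})\le\tau$ and $\tau\delta\le1$. Define*
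$$\mathcal E(c)=\begin{cases}\operatorname{sp}(c)\,\tau\delta\,\log\dfrac e{\tau\delta}&\text{for ACPO},\\[2mm]\displaystyle\inf_{p\ge2}\ p\,(\tau\delta)^{1-1/p}M_p(c)&\text{for H-ACPO}.\end{cases}$$
*Whether or not $\pi_k$ is feasible,*
$$J_{C_i}(\pi_{k+1})-l_i\lesssim\mathcal E(C_i)\quad\forall i,\qquad\quad J(\pi_k)-J(\pi_{k+1})\lesssim\sqrt{\tau\delta}\,M_2(r).$$
*If $\pi_k$ is feasible, then also*
$$J(\pi_k)-J(\pi_{k+1})\lesssim\mathcal E(r).$$
*For ACPO in a finite MDP, $\mathcal E(c)$ may be replaced by $\min\{\mathcal E(c),\ \epsilon_c\sqrt{\tau\delta}\}$.*

**Remark 3.7 (Comparison).** For reversible chains, the term $\epsilon_c\sqrt{\tau\delta}$ recovers, up to a constant, the bound that Agnihotri et al. state for a feasible start. The term $\mathcal E(c)$ removes $\epsilon_c$ and is almost linear in $\delta$. Their violation bound also has a term $V_{\max}$ for infeasible starts, which is not needed here.

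If $\chi_\pi\le\chi$ throughout the class, Lemma 2.1 turns the bound $\chi\epsilon_c\sqrt\delta$ of (3) into
$$\min\big\{\epsilon_c\sqrt{\chi\delta},\ \operatorname{sp}(c)\,\chi\delta\log(e/\chi\delta)\big\}\qquad(16\chi\delta\le1),$$
up to a constant. The gain can be larger still. In the MDPs of Appendix A.3, $\tau$ stays fixed as $N\to\infty$, while $\chi$, the mixing time and the bias span diverge. Unlike (3), our bound involves both policies. Proposition 4.3 shows that a spectral bound must do so.

**Remark 3.8 (Unbounded costs).** Taking $p=2+\log(1/x)$ shows that H-ACPO matches the ACPO bound for bounded payoffs. If instead $M_p(c)\le Mp$ for all $p\ge2$, the same choice gives $O(Mx\log^2(e/x))$. This applies to quadratic costs under stabilizing linear Gaussian policies, in a linear system with nondegenerate Gaussian noise.

**Remark 3.9 (A bound available before the step).** If the KL constraint in (1) is imposed at every state, then condition (B) applies. The theorem then holds with $\tau=\tau_{\pi_k}$, and no bound on the relaxation time of the new policy is needed.

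## 4 Lower Bounds

We address three questions: (i) Are the rates optimal? (ii) Is the change of surrogate necessary? (iii) Can the spectral hypothesis be weakened?

**Theorem 4.1.** *Let $\tau\ge30$, $0<x=\tau\delta\le1$, and $2\le p\le2+\log(1/x)$. There is a finite MDP with two actions, in which every policy is ergodic with relaxation time at most $\tau$, together with a one-parameter policy class, such that the following hold.*

*(a) For a nonconstant payoff $c$, with $C_1=c$, $r=-c$ and a feasible $\pi_k$, ACPO and H-ACPO have the same unique solution. Its violation and degradation are both $\gtrsim p\,x^{1-1/p}M_p(c)$.*

*(b) For another such payoff, both are $\gtrsim\operatorname{sp}(c)\,x\log(e/x)$.*

*(c) Any estimate of $J_c(\pi')$ computed from $\pi,\pi',c,P_\pi$ and $\bar A_c^\pi$ has worst-case error of at least these orders under condition (A).*

Larger values of $p$ are covered by (b), since $M_p$ increases with $p$ and is at most $\operatorname{sp}(c)$.

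**Proposition 4.2.** *For every $2\le p<\infty$ and $0<\delta\le1$, there is a two-state instance with $\tau=1$ and $M_p(C_1)\le3$ in which ACPO, started from a feasible policy, violates the constraint by at least $\sqrt\delta/2$.*

On the same instance, H-ACPO has violation $O(p\,\delta^{1-1/p})$.

For the last result, let $\sigma^\pi=\max_{\lambda}(1-\lambda)^{-1/2}$, taken over the nontrivial eigenvalues of $P_\pi$, be the constant of Agnihotri et al.

**Proposition 4.3.**

*(a) There are finite ergodic instances with $\delta\to0$, a feasible $\pi_k$, $\epsilon_r\le1$, and $\sigma^\pi=1$ throughout $\Pi_\Theta$, in which the ACPO step loses more than $0.14$ in reward. Hence Theorem 3.6 of Agnihotri et al. (2024), which would bound this loss by $\sqrt{2\delta}$, does not hold as stated.*

*(b) If only one of $\tau_{\pi_k}$ and $\tau_{\pi_{k+1}}$ is assumed bounded, whichever it is, then the ACPO violation for a cost in $[0,1]$ need not tend to zero with $\delta$.*

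## 5 Conclusions

Under a spectral hypothesis, the safety of a trust region step is governed by the product $\tau\delta$. The worst-case error has order $\tau\delta\log(e/\tau\delta)$ for bounded payoffs. With a $p$-th moment it has order $p(\tau\delta)^{1-1/p}$, provided the square-root surrogate is used. Like the original theorem, these results concern the update with exact advantage functions. The effect of estimating them from samples is not addressed here.

## References

Achiam, J., Held, D., Tamar, A., and Abbeel, P. Constrained policy optimization. *ICML*, 2017.

Agnihotri, A., Jain, R., and Luo, H. ACPO: A policy optimization algorithm for average MDPs with constraints. *ICML*, 2024. arXiv:2302.00808.

Boccardo, L. and Gallouët, T. Non-linear elliptic and parabolic equations involving measure data. *J. Funct. Anal.* 87, 1989.

Chatterjee, S. Spectral gap of nonreversible Markov chains. arXiv:2310.10876, 2023.

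Dai, J. G. and Gluzman, M. Refined policy improvement bounds for MDPs. arXiv:2107.08068, 2021.

Donsker, M. D. and Varadhan, S. R. S. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* 28, 1975.

Foster, D. J., Han, Y., Qian, J., and Rakhlin, A. Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122, 2024.

Gluzman, M. Processing network controls via deep reinforcement learning. arXiv:2205.02119, 2022.

Gupta, A. and Mahajan, A. Operator-theoretic foundations and policy gradient methods for general MDPs with unbounded costs. arXiv:2603.17875, 2026.

Jacod, J. and Shiryaev, A. N. *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.

Jayram, T. S. Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX-RANDOM*, 2009.

Lenglart, E. Relation de domination entre deux processus. *Ann. Inst. H. Poincaré B* 13, 1977.

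Lin, N., Liu, Y., and Smith, A. Perturbation analysis of Markov chain Monte Carlo for graphical models. arXiv:2312.14246, 2023.

Lin, N., Smith, A., and Zhao, Y. Q. Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495, 2026.

Negrea, J. and Rosenthal, J. S. Approximations of geometrically ergodic reversible Markov chains. arXiv:1702.07441, 2017.

Rudolf, D. Explicit error bounds for Markov chain Monte Carlo. arXiv:1108.3201, 2011.

Schulman, J., Levine, S., Moritz, P., Jordan, M., and Abbeel, P. Trust region policy optimization. *ICML*, 2015.

Trivedi, G., Sharma, A., Bhandari, K. S., Sinha, Y., Narang, P., Kumar, D., and Challa, J. S. Trust regions sell, but who's buying? Overlap geometry as an alternative trust region for policy optimization. arXiv:2602.06627, 2026.

Zhang, Y. and Ross, K. W. On-policy deep reinforcement learning for the average-reward criterion. *ICML*, 2021.

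## A Appendix

### A.1 Proofs

Write $P,P',d,d'$ for $P_\pi,P_{\pi'},d_\pi,d_{\pi'}$. Let $\Pi$ be the operator sending a function to its $d$-mean, and let $\mathcal F_t=\sigma(s_0,a_0,\dots,a_{t-1},s_t)$. Note that $n\delta\le9x$.

For bounded $g$ and $H=H(\nu,\nu')$, we use the following standard inequalities:
$$|\nu'g-\nu g|\le2H\|g\|_{L^2(\nu)}+H^2\|g\|_\infty, \tag{4}$$
$$|\nu'g-\nu g|\le2H\|g\|_\infty,\qquad\|g\|_{L^2(\nu')}\le\|g\|_{L^2(\nu)}+H\|g\|_\infty. \tag{5}$$
To verify them, let $a,b$ be the square roots of the two densities. Write $b^2-a^2=2a(b-a)+(b-a)^2=(b-a)(b+a)$, and apply the Cauchy–Schwarz and triangle inequalities.

Define
$$K=\frac1n\sum_{t=0}^{n-1}P^t,\qquad U=\frac1n\sum_{t=0}^{n-1}\sum_{j<t}P^j .$$
These operators commute with $P$, and
$$(I-P)K=\tfrac1n(I-P^n),\qquad(I-P)U=I-K,\qquad\|U\|_{L^p(d)\to L^p(d)}\le\tfrac{n-1}2. \tag{6}$$
If $n\ge8\tau_\pi$, the first identity gives, for mean-zero $u$,
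$$\|Ku\|_{L^2(d)}\le\tau_\pi\|(I-P)Ku\|_{L^2(d)}\le\tfrac14\|u\|_{L^2(d)}. \tag{7}$$
Thus $I-P$ is invertible on mean-zero functions in $L^2(d)$, with inverse $U\sum_{j\ge0}K^j$.

The next two proofs use Riesz–Thorin interpolation, as is customary for Markov operators (see, e.g., Rudolf, 2011).

**Proof of Lemma 2.1.** In this proof only, take $n=\lceil16\chi_\pi\rceil$. The operator $K-\Pi=\frac1n(I-P^n)D_\pi$ has norm at most $2\chi_\pi/n$ on $L^\infty$, and at most $2$ on $L^1(d)$. Its $L^2(d)$ norm is therefore at most $2\sqrt{\chi_\pi/n}\le1/2$.

By (6), the inverse of $I-P$ on mean-zero functions has norm at most $n-1\le16\chi_\pi$. Finally, $\operatorname{sp}(g)=\operatorname{sp}((I-P)D_\pi g)\le2\operatorname{sp}(D_\pi g)$, so $16\chi_\pi\ge1$. ∎

**Proof of Lemma 3.1.** Normalize so that $J_c(\pi)=0$ and $M_p(c)=1$. Write $V=\bar V^\pi_c$.

The operator $K^j-\Pi$ has norm at most $4^{-j}$ on $L^2(d)$ and at most $2$ on $L^\infty$. Its $L^p(d)$ norm is thus at most $2\cdot16^{-j/p}$. Concavity gives $1-16^{-1/p}\ge3/(2p)$ for $p\ge2$, so these norms sum to at most $4p/3$. By (6), $\|V\|_p\le pn$.

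Let $c_t=c(s_{t-1},a_{t-1},s_t)$ and $\xi_t=c_t+V(s_t)-V(s_{t-1})$. By the Poisson equation, the $\xi_t$ are stationary martingale differences under $\mathbb P$. Put
$$W_0=\frac1n\sum_{t=1}^n\xi_t=\frac1n\Big(\sum_{t=1}^nc_t+V(s_n)-V(s_0)\Big). \tag{8}$$
Then $\|W_0\|_p\le1+2p\le3p$.

Consider the map $Y\mapsto(\mathbb E[Y|\mathcal F_t]-\mathbb E[Y|\mathcal F_{t-1}])_{t\le n}$, with counting measure on $t$. It has norm at most $1$ on $L^2$ and at most $2$ on $L^\infty$, hence at most $2$ on $L^p$. Applied to $nW_0$, it gives $n^{1/p}\|\xi_1\|_p\le6pn$. Since $\bar A_c^\pi(s_0,a_0)=\mathbb E[\xi_1\mid s_0,a_0]$, the second claim follows. ∎

**Proof of Lemma 3.2.** Let $\zeta=n\delta$ and $v_t=\mathbb E[\eta_t^2|\mathcal F_{t-1}]$. Stationarity and $H^2\le D_{\rm KL}$ give $\sum_t\mathbb Ev_t\le\zeta$.

Since $(1+\eta_t)^2$ has conditional mean one, $\mathbb E[\eta_t|\mathcal F_{t-1}]=-v_t/2$. So $\bar\eta_t=\eta_t+v_t/2$ is a martingale difference with conditional variance at most $v_t$, and $\Sigma=2\sum_t\bar\eta_t$. This proves $\mathbb E\Sigma^2\le4\zeta$.

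Let $X_t=\prod_{j\le t}(1+\eta_j)$. Then $X_t^2$ is a martingale with mean one, and $X_n^2=Z$. Let $\kappa$ be the first $t$ with $X_t>2$, or $n$ if there is none. We have $X_{t\wedge\kappa}-1=N_t-R_t$, where
$$N_t=\sum_{j\le t\wedge\kappa}X_{j-1}\bar\eta_j,\qquad R_t=\frac12\sum_{j\le t\wedge\kappa}X_{j-1}v_j .$$
Here $\mathbb EN_n^2\le4\zeta$ and $\mathbb ER_n\le\zeta$. As $\mathbb EX_\kappa^2=1$,
$$\mathbb E(X_\kappa-1)^2=2\,\mathbb E(1-X_\kappa)=2\,\mathbb ER_n\le2\zeta .$$

On the event $E=\{\kappa<n\}$ we have $X_\kappa>2$. Hence $\mathbb P(E)\le2\zeta$ and $\mathbb E[Z1_E]=\mathbb E[X_\kappa^21_E]\le8\zeta$. It follows that
$$H^2(\mathbb P,\mathbb P')=\mathbb E(X_n-1)^2\le2\zeta+\mathbb E[(Z+1)1_E]\le12\zeta .$$

For the last claim, let $\gamma_t=X_{t-1}1_{\{t\le\kappa\}}-1$, which is predictable. Expanding $X_\kappa^2$ around $1$ gives
$$Z-1-\Sigma=(Z-X_\kappa^2)+(X_\kappa-1)^2-2R_n+2\sum_t\gamma_t\bar\eta_t. \tag{9}$$
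The first three terms have $L^1$ norms at most $16\zeta$, $2\zeta$ and $2\zeta$.

For $t\le\kappa$ we have $|\gamma_t|=|N_{t-1}-R_{t-1}|\le1$. For $t>\kappa$ we have $|\gamma_t|=1\le N_\kappa$. Thus $\max_t|\gamma_t|\le\max_t|N_t|+\min(R_n,1)$. By Doob's inequality, this has $L^2$ norm at most $5\sqrt\zeta$.

A square-integrable martingale $Y$ started at zero satisfies $\mathbb E|Y_n|\le3\,\mathbb E\langle Y\rangle_n^{1/2}$, where $\langle Y\rangle$ is its predictable quadratic variation (Lenglart, 1977). Therefore
$$\mathbb E\Big|\sum_t\gamma_t\bar\eta_t\Big|\le3\,\mathbb E\Big[\max_t|\gamma_t|\Big(\sum_tv_t\Big)^{1/2}\Big]\le15\zeta .$$
The bounds for the four terms of (9) add up to $50\zeta$. ∎

**Proof of Lemma 3.3.** Define $K'$ from $P'$ as $K$ was defined from $P$. On pairs $(s,s')$, consider the laws
$$F=d\otimes K,\qquad G=d\otimes K',\qquad F'=d'\otimes K' .$$
Both marginals of $F$ are $d$, and both marginals of $F'$ are $d'$.

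Let $f$ be the density of $d$ with respect to $d'$, and let $b=d'\sqrt f\le1$. Then
$$H^2(d,d')=2(1-b)\le2(1-b^2)=2\operatorname{Var}_{d'}(f^{1/2})=2\operatorname{Var}_d(f^{-1/2}). \tag{10}$$

*Condition (A).* We test stationarity against a truncation of $f$. This device is borrowed from elliptic equations with measure data (Boccardo and Gallouët, 1989).

The laws $F$ and $G$ are those of $(s_0,s_t)$ under $\mathbb P$ and $\mathbb P'$, for an independent uniform $t\in\{0,\dots,n-1\}$. So $\beta:=H(F,G)$ satisfies $\beta^2\le12n\delta$. It suffices to show that $H^2(d,d')\lesssim\beta^2$.

Let $m$ be a median of $f$ under $d$. Then $\frac12\le d(f\le m)\le m$. Put
$$g=f/m,\qquad u=\min(g,2),\qquad\Delta=u(s)-u(s').$$

*Step 1: energy bounds.* If $g(s)>2$, then $0\le\Delta\le2$, so $\Delta\ge\Delta^2/2$. Hence, pointwise,
$$g(s)\Delta-\tfrac12\big(u(s)^2-u(s')^2\big)=\tfrac12\Delta^2+(g(s)-2)_+\Delta\ \ge\ \tfrac12\max\{1,g(s)/2\}\,\Delta^2 .$$
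Integrate this against $mF'$. We have $G=m\,g(s)F'$, and the difference of squares integrates to zero. So $D:=G[\Delta]$ satisfies
$$D\ge\tfrac m2F'[\Delta^2],\qquad D\ge\tfrac14G[\Delta^2].$$

On the other hand, $F[\Delta]=0$. Applying (4) with $\nu=G$ gives $D\le4\beta\sqrt D+2\beta^2$, and so $D\le20\beta^2$. By (5), also $F[\Delta^2]\lesssim\beta^2$.

By (7), $F[\Delta^2]=2\langle u,(I-K)u\rangle_d\ge\operatorname{Var}_du$. The same holds for $F'$ and $d'$, because $\tau_{\pi'}\le\tau$. Thus
$$\operatorname{Var}_du\lesssim\beta^2,\qquad m\operatorname{Var}_{d'}u\lesssim\beta^2. \tag{11}$$

*Step 2: both means are close to one.* The number $1$ is a median of $u$ under $d$, and a median lies within one standard deviation of the mean. So $d[(u-1)^2]\lesssim\beta^2$.

Let $\bar u=d'u$. The set $\{g\le1\}$ has $d$-measure at least $1/2$, and $d\le m\,d'$ on it. Integrating $(\bar u-1)^2\le2(u-1)^2+2(u-\bar u)^2$ over this set gives
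$$\tfrac12(\bar u-1)^2\le2\,d[(u-1)^2]+2m\operatorname{Var}_{d'}u\lesssim\beta^2 .$$
Together with (11) and $m\ge1/2$, this shows $d'[(u-1)^2]\lesssim\beta^2$.

*Step 3: conclusion.* If $\bar u<1/2$, then $\beta\gtrsim1$ and the claim is trivial. Otherwise $1/2\le\bar u\le d'g=1/m$, so $m\le2$.

On $\{g\le2\}$ we have $(\sqrt g-1)^2\le(u-1)^2$. On $\{g>2\}$ we have $m(\sqrt g-1)^2\le f=f\cdot(u-1)^2$. By (10),
$$H^2(d,d')\le2m\,d'[(\sqrt g-1)^2]\le4\,d'[(u-1)^2]+2\,d[(u-1)^2]\lesssim\beta^2 .$$

*Condition (B).* Here we follow the variational argument of Donsker and Varadhan (1975). The chain rule and data processing give $D_{\rm KL}(F'\|d'\otimes K)\le n\delta$.

Let $\phi=f^{-1/2}$, and let $\phi_j$ be $\phi$ clipped to $[1/j,j]$. The bounded function $\log(\phi_j(s')/\phi_j(s))$ has mean zero under $F'$. The variational formula for KL therefore gives
$$e^{-n\delta}\le F\big[\phi(s)^2\phi_j(s')/\phi_j(s)\big].$$
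The integrand is dominated by $\phi(s)^2+\phi(s)\phi(s')$. Letting $j\to\infty$ and using (7),
$$e^{-n\delta}\le\langle\phi,K\phi\rangle_d\le1-\tfrac34\operatorname{Var}_d\phi .$$
By (10), $H^2(d,d')\le3n\delta$. ∎

### A.2 Performance and constraint bounds

**Proof of Proposition 3.4.** Normalize so that $J_c(\pi)=0$ and $M_p(c)=1$. Set $\Lambda=x^{-1/p}$ and $B=3p\Lambda$. We must show that the error is $\lesssim Bx$.

*Truncation.* If $\|g\|_p\le1$ and $\tilde g$ is $g$ clipped to $[-\Lambda,\Lambda]$, then
$$\|g-\tilde g\|_1\le\Lambda^{1-p}=\Lambda x,\qquad\|g-\tilde g\|_2\le\Lambda^{1-p/2}=\Lambda\sqrt x. \tag{12}$$
Let $\tilde c$ be $c$ clipped at $\pm\Lambda$, and let $\tilde V$ be $\bar V_c^\pi$ clipped at $\pm pn\Lambda$. Define $W$ by the last expression in (8), with $\tilde c,\tilde V$ in place of $c,V$. By Lemma 3.1 and (12),
$$|W|\le B,\qquad\|W-W_0\|_{L^2(\mathbb P)}\le B\sqrt x. \tag{13}$$

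Let $w(s)$ and $w'(s)$ be the expectations of $W$ from $s_0=s$ under $\pi$ and $\pi'$. By stationarity, $d[w]=\mu_\pi\tilde c$ and $d'[w']=\mu_{\pi'}\tilde c$. So by (12), $J_c(\pi')-J_c(\pi)$ differs by at most $2\Lambda x$ from
$$d'[w']-d[w]=(d'-d)[w']+\mathbb E[(Z-1)W]. \tag{14}$$

*The first term of (14).* Since $\mathbb E[W_0|s_0]=0$, (13) gives $\|w\|_{L^2(d)}\le B\sqrt x$. Applying (5) conditionally on $s_0$, and then Lemma 3.2,
$$\|w'-w\|_{L^2(d)}\le2B\,H(\mathbb P,\mathbb P')\lesssim B\sqrt x .$$
Hence $\|w'\|_{L^2(d)}\lesssim B\sqrt x$. Now (4) and Lemma 3.3 give
$$|(d'-d)[w']|\le2H(d,d')\,\|w'\|_{L^2(d)}+B\,H^2(d,d')\lesssim Bx .$$

*The second term of (14).* Write
$$\mathbb E[(Z-1)W]=\mathbb E[\Sigma W_0]+\mathbb E[\Sigma(W-W_0)]+\mathbb E[(Z-1-\Sigma)W].$$
By Lemma 3.2 and (13), the last two terms are $\lesssim Bx$ in absolute value. By orthogonality of martingale differences,
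$$\mathbb E[\Sigma W_0]=\frac2n\sum_{t=1}^n\mathbb E[\bar\eta_t\xi_t]=2\,\mathbb E[\eta_1\xi_1]=L^H_c(\pi').\qquad∎$$

**Proof of Corollary 3.5.** Normalize so that $\operatorname{sp}(c)=1$, and let $\ell=2+\log(1/x)$. Since $x^{-1/\ell}\le e$, Proposition 3.4 with $p=\ell$ gives the claimed bound for $L_c^H$. It remains to bound
$$L_c(\pi')-L^H_c(\pi')=\mu_\pi\big[(\sqrt\rho-1)^2\bar A_c^\pi\big].$$

Let $y=|\bar A^\pi_c|/(12en)$. Lemma 3.1 and $j^j\le e^jj!$ give $\mu_\pi[y^j]/j!\le2^{-j}/n$ for integers $j\ge2$. Hence $\mu_\pi[e^y-1-y]\le1/(2n)$. For $y\ge2$ we have $e^y\le2(e^y-1-y)$, so
$$\mu_\pi\big[e^y1_{\{y>\ell\}}\big]\le1/n .$$

Let $\varphi(\rho)=\rho\log\rho-\rho+1\ge0$, so that $\mu_\pi[\varphi(\rho)]\le\delta$. For every $z>0$,
$$(\sqrt\rho-1)^2z\le\varphi(\rho)+e^z .$$
Indeed, for $\rho\le1$ the left side is at most $z$. For $\rho>1$ it is at most $\rho z\le\rho\log\rho-\rho+e^z$.

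Taking $z=y-\ell$ on $\{y>\ell\}$, we obtain
$$\mu_\pi[(\sqrt\rho-1)^2y]\le\ell\delta+\delta+e^{-\ell}/n\le(\ell+2)\delta .$$
So $L_c$ is well defined, and $|L_c-L_c^H|\lesssim n\delta\ell\lesssim x\log(e/x)$.

In a finite MDP, (2), (5) and Lemma 3.3 also bound the error by $2\epsilon_cH(d,d')\lesssim\epsilon_c\sqrt x$. ∎

**Proof of Theorem 3.6.** The pair $(\pi_k,\pi_{k+1})$ satisfies (A), or (B) in the setting of Remark 3.9. By Proposition 3.4 and Corollary 3.5, the change in each $J_c$ differs from the surrogate used in the update by $O(\mathcal E(c))$. For ACPO in a finite MDP, the difference is also $O(\epsilon_c\sqrt x)$.

The surrogate constraints in (1) now give the violation bound. If $\pi_k$ is feasible, then it is admissible in (1) with objective value zero. The surrogate reward of $\pi_{k+1}$ is then nonnegative, which gives the bound $\mathcal E(r)$.

In all cases, Cauchy–Schwarz and Lemma 3.1 give $|L_r^H(\pi_{k+1})|\le24\sqrt{n\delta}\,M_2(r)$. Proposition 3.4 with $p=2$ then shows that $|J(\pi_{k+1})-J(\pi_k)|\lesssim\sqrt x\,M_2(r)$. ∎

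### A.3 Proof of Theorem 4.1

**The MDP.** Let $T=\tau/15\ge2$ and $N=\lceil\log_2(15/x)\rceil$. Then $x/30<2^{-N}\le T\delta$ and $N\ge2+\log(1/x)$.

The states are a root $o$, two arms $\{(j,\pm):1\le j\le N\}$, and three decision states $z,y_+,y_-$. An action $a\in\{\pm1\}$ produces a random sign $b$ with mean $a/2$. The transitions are as follows.

* The root and the arm states stay put with probability $1-1/T$.
* On leaving $(j,\pm)$, the chain moves to $(j-1,\pm)$, where $(0,\pm)=o$.
* On leaving $o$, it moves to each $(j,\pm)$ with probability $2^{-j-1}$, and to $z$ with probability $2^{-N}$.
* From $z$ it moves to $y_b$. From either $y_+$ or $y_-$ it moves to $(N,b)$.

Every policy is ergodic. Given a policy, let $q_\pm\in[\frac14,\frac34]$ be the probability that a visit to $z$ leads to $(N,\pm)$. Counting visits in one cycle through the root gives
$$d(j,\pm)=\frac T\Gamma\Big(2^{-j}+2^{-N}\big(q_\pm-\tfrac12\big)\Big),\qquad d(z)=d(\{y_+,y_-\})=\frac{2^{-N}}\Gamma, \tag{15}$$
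where $\Gamma=3T-2^{1-N}(T-1)\in[2T,3T]$.

**Relaxation time.** Fix any policy and any function $u$. Subtract a constant so that $u(o)=0$, and let $g=(I-P)u$. All norms are in $L^2(d)$.

On the arms, $u(j,\pm)=T\sum_{i=0}^{j-1}g(j-i,\pm)$. By (15), $d(j,\pm)\le\frac53\,2^{-i}d(j-i,\pm)$ for $i<j$. Minkowski's inequality gives
$$\|u1_{\rm arms}\|\le T\sqrt{5/3}\,\sum_{i\ge0}2^{-i/2}\|g\|\le4.5\,T\|g\| .$$
Since $u=g+Pu$ and $P$ is a contraction,
$$\|u1_{\{y_\pm\}}\|\le\|g\|+\|u1_{\rm arms}\|,\qquad\|u1_{\{z\}}\|\le\|g\|+\|u1_{\{y_\pm\}}\| .$$
Thus $\|u-\Pi u\|\le\|u\|\le(13.5\,T+3)\|g\|\le\tau\|g\|$.

**Policies and payoffs.** For $\theta\in[0,1]$, let $\pi^\theta$ have mean action $\theta$ at $z$, $2\theta/3$ at $y_+$, $-\theta$ at $y_-$, and $0$ elsewhere. Take $\pi_k=\pi^0$. The whole class lies in the trust region, since
$$\bar D_{\rm KL}(\pi^\theta\|\pi^0)\le2^{1-N}(\log2)/\Gamma\le\delta .$$

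For an integer $1\le m\le N$, let $c(j,\pm)=\pm1$ for $j>N-m$, and let $c=0$ elsewhere. Take $C_1=c$, $r=-c$ and $l_1=0$. By symmetry $J_c(\pi^0)=0$, so $\pi^0$ is feasible.

**The update.** Under $\pi^0$, the bias of $c$ satisfies $V(N,\pm)-V(o)=\pm mT$ and $V(y_+)=V(y_-)$. So the advantage equals $amT/2$ at $y_\pm$ and vanishes elsewhere. With $\alpha=d_{\pi^0}(y_+)\,mT/2$ and $\omega(t)=\sqrt{1+t}-\sqrt{1-t}$,
$$L_c(\pi^\theta)=-\alpha\theta/3,\qquad L^H_c(\pi^\theta)=\alpha\big(\omega(2\theta/3)-\omega(\theta)\big).$$
The derivative $\omega'$ is positive and increasing on $[0,1)$, so both surrogates strictly decrease in $\theta$. Both updates therefore have the unique solution $\pi^1$.

Under $\pi^1$ we have $q_+-q_-=\frac34\cdot\frac13-\frac14\cdot\frac12=\frac18$. By (15), the violation and the degradation both equal
$$J_c(\pi^1)=\frac{mT2^{-N}}{8\Gamma}\ge\frac{m\,2^{-N}}{24}. \tag{16}$$

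**Part (a).** Take $m=\lfloor p\rfloor$. Under every policy, (15) gives $d(c\ne0)\le2^{m-N}$. Hence $M_p(c)\le2\cdot2^{-N/p}$, and (16) is $\gtrsim p\,x^{1-1/p}M_p(c)$.

**Part (b).** Take $m=N$. Then $\operatorname{sp}(c)=2$, and (16) is $\gtrsim x\log(e/x)$.

**Part (c).** Consider the MDP in which $z$ leads to $y_{-b}$ instead of $y_b$. It has the same $P_{\pi^0}$ and $\bar A_c^{\pi^0}$, and it obeys the same bounds on relaxation times, divergence and moments. In this MDP, $\pi^1$ has $q_+-q_-=\frac14\cdot\frac13-\frac34\cdot\frac12<0$, so $J_c(\pi^1)<0$. An estimate of the stated kind takes the same value in both MDPs. In one of them it errs by at least half of (16). ∎

### A.4 Proofs of Propositions 4.2 and 4.3

**Proof of Proposition 4.2.** The states are $o,z$, and the actions are pairs $(a,b)\in\{0,1\}\times\{\pm1\}$. From $o$ the chain moves to $z$ exactly when $a=1$. From $z$ it always returns to $o$. For small $q>0$, let
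$$c=b-q^{-1/p}\,1\{s=z,\ a=1\}.$$

Both policies choose $a$ and $b$ independently.

* Under $\pi$, $a=1$ has probability $q$ at $o$ and $1/2$ at $z$, and $b$ has mean $0$.
* Under $\pi'$, $a=1$ has probability $q'=\delta/(2\log(1/q))$ at $o$ and $0$ at $z$, and $b$ has mean $\sqrt\delta/2$.

For small $q$ we have $q'>q$, and
$$\bar D_{\rm KL}(\pi'\|\pi)\le q'\log(1/q)+q\log2+\delta/4\le\delta .$$
Both chains are reversible with a negative second eigenvalue, so $\tau=1$. Also $M_p(c)\le3$, $J_c(\pi)<0$ and $J_c(\pi')=\sqrt\delta/2$.

The bias under $\pi$ satisfies $V(z)-V(o)=-q^{-1/p}/(2(1+q))$. Therefore
$$L_c(\pi')=\frac{\sqrt\delta}2+\frac{q^{1-1/p}}{2(1+q)}-\frac{(q'-q)\,q^{-1/p}}{2(1+q)^2}\ \longrightarrow\ -\infty\qquad(q\to0).$$
Take $\Pi_\Theta=\{\pi,\pi'\}$, $C_1=c$, $r=-c$ and $l_1=J_c(\pi)$. For small $q$, ACPO moves from $\pi$ to $\pi'$, and the violation exceeds $\sqrt\delta/2$. ∎

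**Proof of Proposition 4.3.** *(a)* Let $S=\{\pm1\}^N$ with $N\ge4$. An action $a\in\{\pm1\}$ discards the oldest coordinate and appends a random sign with mean $a/2$. Every policy is ergodic.

For $\theta\in[0,1]$, let $\pi^\theta$ have mean action $2\theta/\sqrt N$ at every state. Take $\pi_k=\pi^0$, a vacuous cost constraint, and $\delta=4/N$. The whole class then lies in the trust region. Each $P_{\pi^\theta}^N$ has rank one, so all nontrivial eigenvalues vanish and $\sigma^{\pi^\theta}=1$.

Let $h=N^{-1/2}$ and $r(s)=\cos(h\sum_js_j-\frac14)$. In stationarity the coordinates are independent with mean $\theta h$. Hence
$$J(\pi^\theta)=\operatorname{Re}\big[e^{-i/4}(\cos h+i\theta h\sin h)^N\big]\ \longrightarrow\ e^{-1/2}\cos(\theta-\tfrac14)\qquad(N\to\infty).$$

The surrogate is linear in $\theta$. By (2), its slope is the derivative of $J(\pi^\theta)$ at $0$, namely $Nh\sin(\frac14)\sin h\cos^{N-1}h>0$. So ACPO selects $\theta=1$, and the loss tends to $e^{-1/2}(\cos\frac14-\cos\frac34)>0.14$.

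Finally, flipping the newest coordinate affects $N$ rewards, each by at most $2h$. It therefore changes the bias by at most $2Nh$. The update changes the probability of each new sign by $h/2$. Thus $\epsilon_r\le Nh^2=1$.

*(b)* In both examples below, actions matter at only one state $z$, and $d'(z)>d(z)$. Take $r=C_1=1_{\{z\}}$, $\Pi_\Theta=\{\pi,\pi'\}$ and $l_1=J(\pi)+L_r(\pi')$. By (2), $\bar a_r(z)=1-d(z)/d'(z)>0$. So $\pi$ is feasible, ACPO selects $\pi'$, and the violation is
$$(d'(z)-d(z))^2/d'(z).$$

*Only $\tau_\pi$ bounded.* Take two states $o,z$, where $o$ leads to $z$ with probability $q$. At $z$ the actions are to stay or to leave. Let $\pi$ leave with probability $1/2$, and let $\pi'$ leave with probability $q$. Then $\tau_\pi\le2$, $d(z)\le2q$, $d'(z)=1/2$ and $\bar D_{\rm KL}(\pi'\|\pi)\le2q$. As $q\to0$, the violation tends to $1/2$.

*Only $\tau_{\pi'}$ bounded.* Take the walk on $\{0,\dots,N\}$ that steps up with probability $1/4$ and down with probability $3/4$, staying put when a step is blocked. At $z=0$, add an action that jumps to $N$. Let $\pi$ use it with probability $1/N$, and let $\pi'$ never use it. Then $\bar D_{\rm KL}(\pi'\|\pi)\le\log\frac N{N-1}\to0$.

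The chain of $\pi'$ is the reversible biased walk, whose nontrivial eigenvalues are at most $\sqrt3/2$. So $\tau_{\pi'}\le8$, and also $d'(0)\ge2/3$. Under $\pi$ the mean return time to $0$ is at least $2$, so $d(0)\le1/2$. The violation is therefore at least $1/36$. ∎
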